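# Density-Constrained Greedy Agglomeration Can Be as Hard as Triangle Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Görke, Schumm and Wagner combine three intracluster constraints with fourteen intercluster measures and ask which combinations permit efficient greedy agglomeration. They reach $O(n^2\log n)$ time for seven *local* measures under one constraint, and show that the other seven measures are not local. We prove that for five of the non-local measures, carrying out the heuristic on connected, unweighted graphs is at least as hard as detecting a triangle in a graph of the same order. This holds at density threshold $\alpha=1$ under every constraint, and for every $\alpha>2/3$ under minimum density. For the three maximum measures among the five, we assume lexicographic tie-breaking. Under the combinatorial Boolean matrix multiplication conjecture, no combinatorial implementation then runs in time $O(n^{3-\varepsilon})$. The exponent is tight, and on connected graphs the other 27 combinations need only $\tilde O(n^2)$ arithmetic operations.

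## 1 Introduction

Greedy agglomeration builds a clustering by repeatedly merging the two clusters whose union is best for some objective. Görke, Schumm and Wagner [4] study it with a cut-based objective and a lower bound on the density of the clusters. Their running times rest on *locality*, which means that two merges can be compared without knowing the other clusters. For seven of their measures they give counterexamples to locality. These rule out one way of using a priority queue, but they say nothing about other implementations.

We show that for five of these measures, any implementation can be used to detect triangles. The other two admit fast implementations. Subject to a standard conjecture, this determines the exponent of combinatorial greedy agglomeration for all 42 combinations, when graphs are connected, the density threshold is part of the input, and maximum measures are refined lexicographically.

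The closest earlier result is due to Bateni et al. [1], who prove a conditional $n^{3/2-\varepsilon}$ lower bound for average linkage on weighted graphs. We borrow their plan of spending one round on each vertex of a triangle instance and making its neighbors attractive during that round. The same plan is common in lower bounds for dynamic problems [6]. Their reduction turns $t$ vertices into $\Theta(t^2)$, so it cannot give a bound above $n^2$. Ours spends only constantly many merges per round and needs $O(t)$ vertices. It must also work without weights and keep the heuristic from stopping early. The latter is a real obstacle: the measures in question were dropped from a later experimental study because of their many local minima [5]. We know of no earlier superquadratic lower bound for any of the 42 combinations.

**Notation and Preliminaries.** We follow the notation of [4]. The input graph $G=(V,E)$ is simple, unweighted and connected, with $n\ge3$ vertices and $m$ edges. A *clustering* $\mathcal C$ partitions $V$ into $k$ clusters. For $A\subseteq V$, we write $n_A$ for its size, $m_A$ for its number of inner edges and $v_A$ for its degree sum, or *volume*. The number of edges between disjoint sets $A$ and $B$ is $m_{A,B}$, and $AB:=A\cup B$. A cluster consisting of two adjacent vertices is a *pair*.

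The *combinatorial BMM conjecture* states that no combinatorial algorithm multiplies Boolean $n\times n$ matrices in time $O(n^{3-\varepsilon})$ for any $\varepsilon>0$. As usual, "combinatorial" is an informal term that excludes algebraic fast matrix multiplication. Vassilevska Williams and Williams [9] show that the conjecture is equivalent to the same statement for triangle detection. The best combinatorial bound we know of is $n^3/2^{\Omega(\sqrt{\log n})}$ [2]. Our reductions themselves are unconditional.

## 2 Measures and the Greedy Heuristic

The density of a cluster is $\mathsf{id}(C)=m_C/\binom{n_C}{2}$, and singletons have density 1. The intracluster measures mid and aid are the minimum and the average of these densities, and $\mathsf{gid}=\sum_C m_C/\sum_C\binom{n_C}{2}$. Cuts are assessed by

$$\mathsf{pxd}(A,B)=\frac{m_{A,B}}{n_An_B},\qquad \mathsf{pxc}(A,B)=\frac{m_{A,B}}{\min\{v_A,v_B\}},\qquad \mathsf{pxe}(A,B)=\frac{m_{A,B}}{\min\{n_A,n_B\}}.$$

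A *pairwise* measure has one such *term* for every two clusters. It takes their maximum (mpxd, mpxc, mpxe) or their average (apxd, apxc, apxe). The *isolated* measures mixd, mixc, mixe and aixd, aixc, aixe do the same with one term for each cut $(C,V\setminus C)$. Finally, nxe counts the intercluster edges, and gxd divides this count by $\sum_{\{A,B\}}n_An_B$. All fourteen measures are minimized, and they equal 0 if $k=1$.

### 2.1 Problem Statement

Fix an intracluster measure, called the *constraint*, and an intercluster measure $f$. Given $\alpha\in[0,1]$, a merge is *allowed* if the resulting clustering has intracluster density at least $\alpha$. It is *eligible* if, in addition, it does not increase $f$. Algorithm 1 of [4] starts with singletons and performs an eligible merge minimizing $f$ for as long as one exists.

Maximum measures produce many ties. For the isolated ones, [4, Lemma 6] and [5] sort the terms in non-increasing order and prefer the lexicographically smaller list. We apply this rule to all six maximum measures. Remaining ties may be resolved in any way. A *run* is a complete sequence of merges that can arise under these rules.

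*Problem (*Greedy Run*).* Given $G$ and $\alpha$, output a run.

The solver may choose the run, so a reduction has to work for all of them.

### 2.2 Complexity

**Theorem 1.** *Let $f$ be* apxd *or* apxc*, or one of* mpxd*,* mpxc*,* mpxe *with lexicographic tie-breaking. Assume one of the following:*

- *(a) $\alpha=1$, with any of the three constraints;*
- *(b) the constraint is* mid *and $\alpha>2/3$;*
- *(c) the constraint is* mid*, $\alpha>0$ and $f=\mathsf{apxc}$.*

*From a graph $H$ with $t$ vertices, one can build in $O(t^2)$ time a connected graph $G$ with $O(t)$ vertices such that, given any run on $G$, one can decide in $O(t^2)$ time whether $H$ has a triangle. In case (a), the final clustering of the run suffices.*

**Corollary 2.** *In the cases of Theorem 1, no combinatorial algorithm solves* Greedy Run *in time $O(n^{3-\varepsilon})$ for any $\varepsilon>0$, unless the combinatorial BMM conjecture fails.*

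Table 1 sets this against upper bounds, which we derive in App. A. They count arithmetic operations and comparisons at unit cost. They follow from standard data structures, and we include them only to show that Corollary 2 is tight and covers the right measures. The thesis [7] gives a broader account of the algorithmic side.

**Proposition 3.** *On connected graphs, the upper bounds of Table 1 hold for every $\alpha$ and each of the three constraints.*

Table 1: Complexity of Greedy Run on connected graphs

| measure | local [4] | upper bound | covered by Theorem 1 |
|---|---|---|---|
| nxe, the six isolated measures | yes | $O(n^2\log n)$ | no |
| gxd | no | $O(n^2\log^3 n)$ | no |
| apxe | no | the run is empty | no |
| apxd, apxc | no | $O(n^3)$ | yes |
| mpxd, mpxc, mpxe (lexicographic) | no | $O(n^3\log^2 n)$ | yes |

## 3 A Greedy Matching That Finds Triangles

All five reductions pass through one matching process. Let $K$ be a graph with integer *offsets* $c(u)$ on its vertices, and let $\lambda\in\{1,-\frac12\}$. Given a matching, call a vertex *free* if it is unmatched, and an edge *free* if both its ends are. Let $\mu(u)$ be the number of matched neighbors of $u$, and set

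$$\mathrm{key}(u)=c(u)+\lambda\mu(u),\qquad \mathrm{score}(uw)=\mathrm{key}(u)+\mathrm{key}(w).$$

The *greedy process* starts with the empty matching and repeatedly adds a free edge of maximum score.

**Construction.** Let $H$ have vertex set $\{0,\dots,t-1\}$. We may assume that $t\ge3$ and that $H$ has an edge. Take two copies $X$ and $Y$ of $V(H)$, with offset 0. Join $a\in X$ to $b\in Y$ whenever $ab\in E(H)$. Such an edge is a *witness* if $ab$ lies in a triangle of $H$. Let $\Gamma_j\subseteq X\cup Y$ consist of the copies of the neighbors of $j$. An $X$–$Y$ edge is thus a witness exactly if both its ends lie in some $\Gamma_j$.

There are $4t$ *ticks* $i=4j+r$, where $0\le j<t$ and $0\le r\le3$. Set $S_i=\Gamma_j$ if $\lambda=1$ and $r\in\{0,1\}$, or if $\lambda=-\frac12$ and $r\in\{2,3\}$. Otherwise, set $S_i=(X\cup Y)\setminus\Gamma_j$.

For every tick $i$ and every $W\in\{X,Y\}$, add a *clock edge* between two new vertices $\ell_i^W$ and $h_i^W$. Join $\ell_i^W$ to all of $S_i\cap W$, and set

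$$c(\ell_i^W)=-12t,\qquad c(h_i^W)=12t+1-i.$$

The last step depends on $\lambda$.

- If $\lambda=-\frac12$, add a second copy of every clock edge, on new vertices with the same offsets and the same neighbors in $X\cup Y$.
- If $\lambda=1$, add the edges $\ell_i^X\ell_{i'}^Y$ for all $i,i'$, and the edges $\ell_i^Wh_{i'}^W$ for all $i<i'$ and both $W$.

The resulting graph $K_\lambda$ has $N\in\{18t,34t\}$ vertices. None is isolated, and $|c(u)|\le N$ for all $u$. The graph is bipartite, with one *side* formed by $X$ and the vertices $\ell^Y_i$ and $h^X_i$.

A *clock matching* consists of all clock edges of the ticks before some tick $i$, together with any subset of those of tick $i$. It leaves all $X$–$Y$ edges free. For $\lambda=1$ it also leaves no free neighbor of a matched vertex $h_i^W$. Since $K_1$ is bipartite, we obtain:

$(*)$ *In a clock matching of $K_1$, at most one edge connects a given matched edge to a given free edge.*

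**Lemma 4.** *If $H$ has a triangle, every execution of the greedy process on $K_\lambda$ selects a witness. Until then, its matching is a clock matching.*

*Proof.* Let $\sigma$ be the sign of $\lambda$. Suppose that exactly the clock edges of the ticks before $i=4j+r$ are matched. Each earlier tick $i'$ has added $\sigma$ to the key of each vertex in $S_{i'}$. With $(e_0,e_1,e_2,e_3)=(0,\frac12,1,\frac12)$, every $u\in X\cup Y$ therefore satisfies

$$\mathrm{key}(u)=\begin{cases}\sigma i/2+e_r&\text{if }u\in\Gamma_j,\\ \sigma i/2-e_r&\text{otherwise.}\end{cases}\tag{1}$$

A free clock vertex $u$ has key $c(u)$ if $\lambda=-\frac12$, and key $c(u)+i$ if $\lambda=1$. There are three kinds of free edges.

1. An $X$–$Y$ edge has score at most $\sigma i$ by (1), unless it is a witness.
2. An edge from an $\ell$-vertex to an $h$-vertex of tick $i'\ge i$ has score $\sigma i+1-(i'-i)$. If $i'=i$, it is a clock edge of tick $i$.
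3. Every other edge joins an $\ell$-vertex, of key at most $-8t$, to a vertex of key at most $2t$. Its score is less than $\sigma i$.

Hence the clock edges of tick $i$ strictly beat all other free edges that are not witnesses.

This remains true while these clock edges are being matched. For $\lambda=-\frac12$, no score rises, and those of the clock edges do not change. For $\lambda=1$, the tick has two clock edges. By $(*)$, matching one of them raises every score by at most 1, and the edge $\ell_i^X\ell_i^Y$ raises the score of the other by exactly 1.

By induction, the process works through the ticks in order until it selects a witness. Let $j$ be a vertex of a triangle. If the process reaches the start of tick $i=4j+2$, then by (1) some witness has score $\sigma i+2$. This exceeds the score of every non-witness, so a witness is selected next. □

For a clustering $\mathcal B$ in which the vertices of $K_\lambda$ are singletons, and a matching $M$ of $K_\lambda$, let $\mathcal B_M$ be the result of turning the edges of $M$ into pairs.

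**Definition 5.** *A graph $G$* realizes *$K_\lambda$ if it contains $K_\lambda$ as an induced subgraph and has a clustering $\mathcal B$ as above such that*

- *(i) every run passes through $\mathcal B$, and*
- *(ii) whenever a run arrives at $\mathcal B_M$ for a clock matching $M$, it continues by merging the ends of a free edge of $K_\lambda$ with maximum score.*

**Lemma 6.** *If $G$ has $O(t)$ vertices and realizes $K_\lambda$, then any run on $G$ reveals in $O(t^2)$ time whether $H$ has a triangle. For $\alpha=1$, so does its final clustering.*

*Proof.* At most $t$ merges join a singleton in $X$ to a singleton in $Y$. For each of them, we test in $O(t)$ time whether it is a witness. By Lemma 4, one test succeeds if $H$ has a triangle. Otherwise there are no witnesses.

For $\alpha=1$, all clusters are cliques. As $X$ and $Y$ are independent sets, at most $t$ of the $X$–$Y$ edges lie inside final clusters, and we test these instead. □

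## 4 Hardness of Five Pairwise Measures

It remains to realize $K_1$ or $K_{-1/2}$ for each measure. Three observations are used throughout.

First, all clusterings we meet consist of singletons and pairs, so merging two adjacent singletons is always allowed. In cases (a) and (b), an allowed merge must create a cluster of density above $2/3$. Call a clustering into singletons and pairs *thin* if each singleton has at most one edge to each pair and any two pairs are joined by at most two edges. In cases (a) and (b), the allowed merges of a thin clustering are then exactly those of adjacent singletons.

Second, for an average measure, let $\Phi$ be the sum of all terms, and let the *gain* of a merge be the resulting decrease of $\Phi$. For $k\ge3$, comparing $(\Phi-\text{gain})/\binom{k-1}{2}$ with $\Phi/\binom k2$ shows that an allowed merge is eligible if and only if

$$\text{gain}\ \ge\ 2\Phi/k.\tag{2}$$

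The heuristic maximizes the gain. The threshold $2\Phi/k=(k-1)f(\mathcal C)$ never increases during a run.

Third, for a maximum measure with current value $\beta$, the lexicographic rule selects an eligible merge that leaves as few terms equal to $\beta$ as possible.

### 4.1 Density

Take $K=K_{-1/2}$ and a path on $40N$ new vertices. Assign the two color classes of the path to the two sides of $K$. Let $\gamma=1$ for apxd and $\gamma=2$ for mpxd. Join each $u\in V(K)$ to enough vertices of its assigned class to make

$$\deg(u)=10N+\gamma c(u)\in[8N,12N].$$

The resulting graph is connected and bipartite. Path vertices have degree at most $N+2$.

**Lemma 7.** *In cases (a) and (b), these graphs realize $K_{-1/2}$ for* apxd *and* mpxd*, respectively.*

*Proof.* Let $\mathcal B$ be the singletons. Every $\mathcal B_M$ is thin because $G$ is bipartite. We therefore need only compare merges of adjacent singletons $u,w$.

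For apxd, let $s(u)$ be the sum of all terms involving $\{u\}$. Merging $u$ and $w$ removes their common term 1. For each other cluster, it replaces two terms by their mean. The gain is thus $(s(u)+s(w))/2$. A free $u\in V(K)$ has

$$s(u)=\deg(u)-\mu(u)/2=10N+\mathrm{key}(u)\in[7N,12N],$$

whereas a path vertex has $s(u)\le N+2$. So a free edge of $K$ has gain $10N+\mathrm{score}(uw)/2\ge7N$, and every other edge has gain at most $(13N+2)/2<7N$. Finally, $\Phi\le m\le12N^2+40N$ and $k\ge40N$, so the free edges of $K$ satisfy (2).

For mpxd, the terms equal to 1 are exactly those of adjacent singletons. The current value is 1, so every allowed merge is eligible. Let $s'(u)$ count the singleton neighbors of $u$. Merging $u$ and $w$ lowers the number of ones by $s'(u)+s'(w)-1$. A free $u\in V(K)$ has

$$s'(u)=\deg(u)-\mu(u)=10N+2\,\mathrm{key}(u)\in[7N,12N],$$

and a path vertex has $s'(u)\le N+2$. Again, the best merge is a free edge of $K$ with maximum score. □

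### 4.2 Maximum Expansion and Conductance

For these two measures, a common neighbor can make a merge ineligible. We use this to force the first merges of a run and to keep auxiliary vertices unmerged.

**Expansion.** Take $K=K_1$, add an edge $p_0q_0$ on new vertices, and join $p_0$ to all of $K$. For each side of $K$ separately, add $2N$ *pendant edges* $p_iq_i$, $1\le i\le2N$, on new vertices. Join $p_i$ to $p_0$, to $q_0$, and to every $u$ on that side with $c(u)+N\ge i$. Thus $u\in V(K)$ is adjacent to exactly $c(u)+N$ pendant edges.

**Lemma 8.** *In cases (a) and (b), this graph realizes $K_1$ for* mpxe*.*

*Proof.* Suppose that some pendant edges have been merged and nothing else. The clustering is thin and has value 1, and merging another pendant edge is eligible. Merging two singletons that have a common singleton neighbor creates a term 2 and is not eligible. Such a neighbor exists in the following cases, where $u\in V(K)$ and $i\ge1$:

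- for the edges of $K$ and the edges $p_iu$ and $p_iq_0$, it is $p_0$;
- for $p_ip_0$, it is $q_0$;
- for $p_0u$, it is any neighbor of $u$ in $K$;
- for $p_0q_0$, it is any $p_i$ that is still a singleton.

Hence every run first merges all pendant edges, after which $p_0q_0$ is the only candidate. Let $\mathcal B$ be the result of merging it. For every matching $M$ of $K$, the clustering $\mathcal B_M$ is thin and therefore has value at most 1. This shows that $p_0q_0$ is eligible, which proves (i). It also shows that the eligible merges of $\mathcal B_M$ are exactly the free edges of $K$.

Let $M$ be a clock matching, and merge a free edge $uw$. The term between $u$ and $w$ disappears. Any other singleton is adjacent to at most one of $u,w$, so its number of ones is unchanged. Each pair adjacent to $u$ or $w$ loses exactly one term equal to 1: either a 1 becomes $\frac12$, or two ones become a single one.

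These pairs are $\{p_0,q_0\}$, then $c(u)+c(w)+2N$ pendant edges, and, by $(*)$, another $\mu(u)+\mu(w)$ edges of $M$. The number of ones thus drops by $2+2N+\mathrm{score}(uw)$, which proves (ii). □

**Conductance.** Take $K=K_1$ and $d=10N$. For each side of $K$ separately, add a clique $F$ with $3N+2$ vertices and a clique $Q$ with $d+2$ vertices. Join each $u$ on that side to

$$2N+2-c(u)-\deg_K(u)\in[3,3N+2]$$

vertices of $F$. Then raise the degree of every vertex on that side and in $F$ to exactly $d$ by adding edges to $Q$. Each of these vertices receives at least two such edges, and $u\in V(K)$ receives $d-2N-2+c(u)$. We call the vertices of the two cliques $Q$ *hubs*. Their degrees lie strictly between $d$ and $2d$.

**Lemma 9.** *In cases (a) and (b), this graph realizes $K_1$ for* mpxc*.*

*Proof.* Let $\mathcal B$ be the singletons. No edge of $K$ lies in a triangle, so $\mathcal B_M$ is thin for every matching $M$ of $K$. Its singletons have volume at least $d$ and its pairs have volume $2d$. Its value is therefore $1/d$, attained inside $F$. In particular, every free edge of $K$ is eligible.

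Every edge outside $K$ lies in a triangle whose third vertex belongs to one of the added cliques. That vertex is a singleton of degree less than $2d$. Merging the edge would create a term larger than $2/(2d)$, so it is not eligible.

Let $M$ be a clock matching. We merge a free edge $uw$ of $K$ and count the terms equal to $1/d$. The term between $u$ and $w$ disappears. By thinness and $(*)$, every other cluster $C$ has at most one edge to $\{u,w\}$. If it has one, its term changes from $1/d$ to $1/v_C$. This is a decrease exactly if $C$ is a hub or a pair. The count therefore drops by $1+2(d-2N-2)+\mathrm{score}(uw)$. □

### 4.3 Average Conductance

For apxc, the stopping rule is the main difficulty. On singletons, the threshold in (2) is always at least 1, while the merges that will simulate $K_1$ gain slightly less. We attach a sparse *starter* graph whose merges come first and lower the threshold.

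Take $K=K_1$ and $d=100N$. Add a clique $F$ with $d-N+1$ vertices and a clique $Q$ with $2d+1$ vertices. Join each $u\in V(K)$ to $d-2N+c(u)$ vertices of $Q$ and to $2N-c(u)-\deg_K(u)\in[1,3N]$ vertices of $F$. Let $n_0$ be the number of vertices in this *main part*, and let $\rho=100n_0$.

For the starter, take a connected cubic graph on $2\rho$ vertices, say a prism, and subdivide $\rho+1$ distinct edges once each. At $\rho$ of the subdivision vertices, attach a pendant path with two new vertices. We call the edge between these two vertices a *tail*. Join the last subdivision vertex $z$ to one vertex of $Q$.

The ends of a tail have degrees 1 and 2, and all other starter vertices have degree 3. Degrees equal $d$ in $K$, lie in $[0.99d,d]$ in $F$, and lie in $[2d,2.02d]$ in $Q$.

**Lemma 10.** *In cases (a), (b) and (c), this graph realizes $K_1$ for* apxc*.*

*Proof.* The gain of merging $A$ and $B$ is $\mathsf{pxc}(A,B)+T_A+T_B$, where $D=v_A+v_B$,

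$$T_A=\sum_{C\ne A,B}m_{A,C}\left(\frac1{\min\{v_A,v_C\}}-\frac1{\min\{D,v_C\}}\right),$$

and $T_B$ is symmetric. The bracket vanishes if $v_C\le v_A$. Otherwise, it is at most $1/v_A-1/v_C$ and also at most $1/v_A-1/D$. The latter bound gives $T_A\le(v_A-m_{A,B})(1/v_A-1/D)$. For $v_A\le v_B$, it follows that

$$\text{gain}\ \le\ 1+m_{A,B}\left(\frac2D-\frac1{v_B}\right)\ \le\ 1+\frac{m_{A,B}}{v_B}.\tag{3}$$

*Property (i).* Suppose that some tails have been merged and nothing else. Any two clusters are then joined by at most one edge. Merging a further tail gains $1+(\frac12-\frac13)=\frac76$. By (3), all other merges gain less:

- non-adjacent clusters gain at most 1;
- other adjacent starter clusters have volumes $(2,3)$ or $(3,3)$ and gain at most $\frac{16}{15}$;
- merges involving the main part gain at most $1+1/(0.99d)$.

On singletons, each edge contributes the reciprocal of the smaller degree of its ends to $\Phi$. The edges of the main part contribute at most $n_0$ in total, and the others contribute $\frac32\rho+\frac13(4\rho+2)$. Thus $\Phi\le2.86\rho$ and $k\ge5\rho$, so the threshold in (2) is below $\frac76$.

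Hence every run begins by merging all tails. Let $\mathcal B$ be the result. It has $\Phi\le2.86\rho-\frac76\rho\le1.7\rho$ and $k\ge4\rho$. From here on, the threshold is at most $0.85$.

*Property (ii).* Consider $\mathcal B_M$ and a free edge $uw$ of $K$. The brackets in its gain are 0 for free vertices of $K$ and for vertices of $F$. They are $1/(2d)$ for vertices of $Q$ and for pairs in $K$. The gain is therefore

$$\frac1d+\frac{2(d-2N)+\mathrm{score}(uw)}{2d}\ \ge\ \frac{d-3N}{d}=0.97,$$

so the merge is eligible. Merging two non-adjacent singletons is not allowed in any of the three cases.

It remains to bound the merges in which at most one of $A,B$ is a free vertex of $K$. All volumes are at most $2.02d$, so $T_A\le1-v_A/(2.02d)$. We distinguish four kinds of clusters $A$.

- If $A$ is a free vertex of $K$, then $T_A<0.51$.
- If $A$ is a vertex of $Q$ or a pair in $K$, then $T_A<0.01$.
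- If $A$ is a vertex of $F$, its edges inside $F$ contribute at most $1-v_A/d\le0.01$, and its edges to $K$ at most $N/(0.99d)$. Hence $T_A<0.03$.
- All starter clusters now have volume 3. They have $T_A=0$, except that $T_{\{z\}}\le\frac13$.

Moreover, $\mathsf{pxc}(A,B)\le4/(0.99d)<0.01$ inside the main part, and $\mathsf{pxc}(A,B)\le\frac13$ in general. The starter is not adjacent to $K$. If exactly one of $A,B$ is a free vertex of $K$, the gain is thus at most $0.01+0.51+\frac13<0.97$. If neither is, the gain is at most $\frac13+\frac13+0.03<0.97$. So the run merges a free edge of $K$ with maximum score. □

*Proof (of Theorem 1).* The graphs of Lemmas 7–10 are connected, have $O(t)$ vertices and can be written down in $O(t^2)$ time. Lemma 6 applies to each. □

## 5 Concluding Remarks

Locality predicts the conditional complexity of greedy agglomeration correctly for twelve of the fourteen measures. The exceptions are gxd, whose dependence on the other clusters is captured by two numbers, and apxe, which never leaves the singletons of a connected graph.

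Every merge up to the first witness joins adjacent clusters, so Theorem 1 also holds if the heuristic is restricted to connected merges. For apxd and mpxd, the hard instances even have dendrograms of height one. Under the conjecture, the height-dependent bound of [4, Corollary 11] therefore has no combinatorial analogue for these measures.

Three questions remain. We do not know whether fast matrix multiplication yields subcubic implementations; for algebraic algorithms, Theorem 1 gives only the barrier of triangle detection. We have not classified every fixed $\alpha<1$, in particular under gid and aid. Finally, our triangle reductions for the maximum measures use lexicographic tie-breaking. For mpxc and mpxe, App. B gives a reduction from a related matrix problem that works for every tie rule, constraint and threshold. For mpxd we make no claim under other tie rules.

## A Proof of Proposition 3 (Upper Bounds)

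We maintain all values $n_A$, $m_A$, $v_A$ and $m_{A,B}$ in $O(n)$ time per step. Each step deletes $O(n)$ candidate merges and then inserts $O(n)$ new ones. It suffices to find a best allowed merge and then test its eligibility by evaluating $f$. The case $k=2$ is handled directly.

**Constraints.** In a feasible clustering, $\{A,B\}$ is allowed exactly if $\tau(A,B)\ge\theta(\mathcal C)$, where:

| constraint | $\tau(A,B)$ | $\theta(\mathcal C)$ |
|---|---|---|
| mid | $\mathsf{id}(AB)$ | $\alpha$ |
| gid | $m_{A,B}-\alpha n_An_B$ | $\sum_C\left(\alpha\binom{n_C}2-m_C\right)$ |
| aid | $\mathsf{id}(AB)-\mathsf{id}(A)-\mathsf{id}(B)$ | $\alpha(k-1)-\sum_C\mathsf{id}(C)$ |

The value $\tau(A,B)$ is fixed for the lifetime of the candidate, and $\theta$ can be computed in $O(n)$ time.

**Local Measures.** For nxe and the isolated measures, [4, Sect. 3.2] gives a constant-time comparator. It totally preorders coexisting merges, does not depend on the other clusters, and is consistent with $f$ and its lexicographic refinement. We keep the candidates in a balanced search tree ordered by $\tau$, and store at each node the best candidate of its subtree. Updates and queries for the best candidate with $\tau\ge\theta$ take $O(\log n)$ time, giving $O(n^2\log n)$ in total.

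**Global Density.** We use tangent queries, an idea applied to quotient objectives in [3]. Let $P$ and $R$ be the current numerator and denominator of gxd. Merging $A$ and $B$ yields $(P-m_{A,B})/(R-n_An_B)$. This is the slope of the line from the point $(n_An_B,m_{A,B})$ to $(R,P)$. For $k\ge3$, the latter lies strictly to the right of all candidate points, so a tangent to their convex hull finds the minimum.

Planar hulls support updates in $O(\log^2n)$ time and tangent queries in $O(\log n)$ time [8]. To restrict queries to $\tau\ge\theta$, we keep a hull at each node of a weight-balanced tree ordered by $\tau$. This costs another factor $O(\log n)$ [10], giving $O(n^2\log^3n)$ in total.

**Average Pairwise Expansion.** On singletons, $\Phi=m$. A merge gains 1 if its two vertices are adjacent and 0 otherwise. A connected graph with $n\ge3$ has $2m/n>1$, so by (2) no merge is eligible.

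**The Other Pairwise Measures.** For each candidate $\{A,B\}$, let $\Delta_{A,B}$ be the signed multiset of the terms its merge would create, minus those it would remove. A step changes $O(1)$ entries for each surviving candidate, and creates $O(n)$ candidates with $O(n)$ entries each. Including initialization, there are $O(n^3)$ changes. Scanning all candidates in every step takes $O(n^3)$ comparisons.

For average measures we store only the signed sum of $\Delta_{A,B}$, which gives $O(n^3)$ operations.

For maximum measures, consider the largest value at which the multisets of two candidates differ. The candidate with the smaller multiplicity there is lexicographically better. Each term $p$ is a fraction of size at most $n$ with denominator at most $n^2$. So $p\mapsto\lfloor n^4p\rfloor$ is an order-preserving injection into the integers with $O(\log n)$ bits.

We store each multiset as a binary trie over these integers, with the nonzero multiplicities at the leaves. Identical subtries are shared through a global search tree, so that they can be recognized in constant time. A change takes $O(\log^2n)$ time, and a comparison takes one descent of length $O(\log n)$. The total is $O(n^3\log^2n)$. □

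## B Arbitrary Tie-Breaking

*Problem (*Product Zero*).* Given two Boolean $t\times t$ matrices, does their Boolean product have a zero entry?

This is the orthogonal vectors problem in dimension $t$. We know of no combinatorial $O(t^{3-\varepsilon})$ algorithm for it, but we do not claim that its hardness follows from the BMM conjecture.

**Proposition 11.** *Let $f$ be* mpxc *or* mpxe*, with any tie rule, any of the three constraints and any $\alpha\in[0,1]$. Then* Product Zero *reduces in $O(t^2)$ time to deciding whether the heuristic performs at least one merge on a connected graph with $23t$ vertices.*

*Proof.* Take independent sets $X,Y,Z$ of size $t$, and join $X$ completely to $Y$. Let the first matrix give the $X$–$Z$ edges and the second the $Z$–$Y$ edges. Add cliques $P_0,\dots,P_4$ of size $4t$, and join cyclically consecutive ones completely. Finally, join $X$ to all of $P_0\cup P_2$, $Y$ to all of $P_1\cup P_3$, and $Z$ to all of $P_0\cup P_3$.

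Two vertices $x\in X$ and $y\in Y$ have a common neighbor exactly if their entry in the product is 1. Any other two vertices have a common neighbor in one of the cliques. All degrees lie in $[8t,14t]$, so they are less than twice the minimum degree $\delta$.

On singletons, mpxe equals 1 and mpxc equals $1/\delta$. Merging two vertices with a common neighbor creates a term 2 for mpxe and a term above $1/\delta$ for mpxc, so it is not eligible. Merging two vertices without a common neighbor creates no term above the current value. Such vertices lie in $X$ and $Y$ and are adjacent, so their merge is allowed. Hence an eligible merge exists exactly if the product has a zero entry. □
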